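\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\begin{document}
\title{Decentralisation Conscious Players With Rewards: Characterisation And Existence Of Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralisation Conscious Players With Rewards}
\institute{}
\maketitle

\begin{abstract}
We study the normalised total effort game of Azouvi and Hicks, in which players with linear costs value decentralisation, when a reward is shared in proportion to effort.
Its pure Nash equilibria were known for logarithmic reliability, either without a reward or with two players and a small reward.

We characterise the pure equilibria for any number of players, any reward, and any differentiable, non-decreasing and concave reliability functions.
Although utilities need not be quasi-concave, we prove that a pure equilibrium always exists under logarithmic reliability.
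The logarithm is a boundary case: for the reliability function $(F^\gamma-1)/\gamma$ with $\gamma\le1$, existence is guaranteed if and only if $\gamma\notin(-1,0)$.

For logarithmic reliability and a positive reward, we also give a formula for the greatest decentralisation attained in equilibrium.
If the reward is at most $\ln4$ times the smallest valuation, no equilibrium has a single largest contributor, and this constant is optimal.
\keywords{decentralisation, reliability, rewards, contests}
\end{abstract}

\section{Introduction}
A decentralised system needs participants, and it needs none of them to be much larger than the rest.
Rewards help with the first requirement but can work against the second.
When miners care only about profit, modest differences in cost are enough to concentrate power~\cite{AW}.
Miners who also have a stake in the reliability of the system have a reason to hold back.
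What happens when both motives are present?

Azouvi and Hicks~\cite{AH} modelled the second motive with the normalised total effort game (NTEG), which builds on Varian's model of system reliability~\cite{Varian}.
Their main theorem~\cite[Theorem~2]{AH} describes the equilibria of the multiplayer game and shows that contributors use at most two levels of effort.
It assumes logarithmic reliability, distinct benefit-cost ratios and no reward.
They treat a reward only for two players who both value the system more than the reward~\cite[Theorem~3]{AH}, and they leave the multiplayer case open.

A reward introduces a new difficulty.
Without one, a player never gains by exceeding the largest contribution of the others.
With one, a player may lose by exceeding it slightly and yet gain by taking over most of the system.
Utilities are then not quasi-concave and best responses can jump, so even the existence of a pure equilibrium is in question.

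\paragraph{Our contributions}
We solve the multiplayer NTEG with a reward.
Throughout, costs are linear, the reward is shared proportionally, and \emph{equilibrium} means pure Nash equilibrium.

Section~\ref{sec:model} sets up the game, allowing each player their own differentiable, non-decreasing and concave reliability function.
In Section~\ref{sec:eq}, we characterise its equilibria for every number of players and every reward (Theorem~\ref{thm:char}).
The main theorem of~\cite{AH} is the logarithmic case with zero reward.

In Section~\ref{sec:exist}, we prove that an equilibrium exists under either of two curvature conditions, one of which covers the logarithm (Theorem~\ref{thm:exist}).
Under the same conditions and with a positive reward, we find the greatest decentralisation of any equilibrium, and show that it is at least that reached by selfish miners with the same costs.
Among power reliability functions, the two conditions are exactly what is needed to guarantee existence (Theorem~\ref{thm:power}).

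In Section~\ref{sec:log}, we return to logarithmic reliability.
We list all equilibria when the reward is at most $\ln4$ times the smallest valuation, and show that the description fails beyond this constant (Theorem~\ref{thm:small}).
We also find the largest reward that is compatible with perfect decentralisation for all costs, and show that at most two equilibria have a single largest contributor (Theorem~\ref{thm:large}).
Section~\ref{sec:discussion} discusses the results and earlier work.

\section{Modelling Normalised Total Effort With A Reward}\label{sec:model}
For a non-zero profile of contributions $x\in\mathbb{R}_+^n$, write $S=\sum_ix_i$ for the total effort, $s_i=x_i/S$ for the share of player $i$, and $\sigma=\max_is_i$ for the \emph{top share}.
The normalised total effort (NTE) of~\cite{AH} is $F(x)=S/\max_ix_i=1/\sigma$.
A player with share $\sigma$ is a \emph{top player}.
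If there is only one top player, we call them the \emph{leader}.

\begin{definition}[NTEG With A Reward]\label{def:game}
There are $n\ge2$ players and a reward $R\ge0$.
Player $i$ has a cost $c_i>0$ and a continuously differentiable, non-decreasing and concave function $V_i:[1,\infty)\to\mathbb{R}$ with $V_i(1)=0$.
They choose $x_i\ge0$ and receive
\begin{equation}\label{eq:utility}
u_i(x)=V_i(F(x))-c_ix_i+R\frac{x_i}{S}\quad\text{if }x\ne0,\qquad u_i(0)=0.
\end{equation}
\end{definition}

The game of~\cite{AH} is the \emph{logarithmic} case $V_i=v_i\ln$, where $v_i>0$ is player $i$'s valuation.
A player with $V_i=0$ is a selfish miner, so the definition also covers populations in which only some players care about decentralisation.

Two quantities describe how much a player cares.
For $\sigma,t\in(0,1]$, let
\begin{equation}\label{eq:eq}
e_i(\sigma)=\frac{V_i'(1/\sigma)}{\sigma},\qquad
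q_i(\sigma,t)=\frac{V_i(1/\sigma)-V_i(1/t)}{t-\sigma},
\end{equation}
with $q_i(\sigma,\sigma)=e_i(\sigma)/\sigma$.
The first measures the gain in reliability from adding effort below the top, and equals $v_i$ in the logarithmic case.
The second is the reliability lost per unit of share when the top share moves from $\sigma$ to $t$.
It is the mean of $e_i(r)/r$ over the interval between $\sigma$ and $t$, so it is continuous and non-negative.

To compare this loss with the reward, let
\begin{equation}\label{eq:DL}
D_i(\sigma,t)=(1-t)\bigl(R-q_i(\sigma,t)\bigr),\qquad
L_i(\sigma)=\max_{\sigma\le t\le1}D_i(\sigma,t).
\end{equation}
The function $L_i$ is continuous and satisfies
\begin{equation}\label{eq:Lbound}
0\le L_i(\sigma)\le R(1-\sigma).
\end{equation}
We will see that $L_i(\sigma)/c_i$ is the total effort needed to deter a top player $i$ from growing.

\section{Equilibria Between Rewarded Players}\label{sec:eq}
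Our first theorem applies to every game in Definition~\ref{def:game}.
Its proof is in Appendix~\ref{proof:char}.

\begin{theorem}\label{thm:char}
The zero profile is an equilibrium if and only if $R=0$.
A non-zero profile is an equilibrium if and only if $\sigma<1$ and the following conditions hold.
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*]
\item Every player with $s_i<\sigma$ has $c_iS\ge e_i(\sigma)+R(1-s_i)$, and every player with $s_i>0$ has $c_iS\le e_i(\sigma)+R(1-s_i)$.
\item Every player has $c_iS\ge L_i(\sigma)$.
\item If there is a leader $\ell$, then $c_\ell S\le D_\ell(\sigma,t)$ for all $t\in[\tau,\sigma]$, where $\sigma'$ is the second largest share and $\tau=\sigma'/(1-\sigma+\sigma')$.
\end{enumerate}
\end{theorem}

Condition (E1) compares marginal benefits with costs, and (E2) rules out takeovers.
Condition (E3) rules out a retreat by the leader, whose share would be $\tau$ if they matched the next largest contribution.

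\paragraph*{Without a reward}
If $R=0$, then (E2) is automatic and (E3) fails whenever there is a leader.
Write $\beta_i=e_i(\sigma)/c_i$.
A non-zero profile is therefore an equilibrium exactly when it has at least two top players, every contributor has $\beta_i\ge S$, and every player below the top has $\beta_i\le S$.

In the logarithmic case $\beta_i=v_i/c_i$.
If these ratios are distinct, at most one contributor is below the top.
This gives the 1-value and 2-value equilibria of~\cite[Theorem~2]{AH}, with the proviso, needed at the end of the index range stated there, that at least two players make the largest contribution.

\paragraph*{With a reward}
If $R>0$, define for $\sigma\in(0,1)$ and $S\ge0$
\begin{gather}
\psi_i(\sigma,S)=\min\Bigl\{\sigma,\ \max\Bigl\{0,\ 1+\frac{e_i(\sigma)-c_iS}{R}\Bigr\}\Bigr\},\label{eq:psi}\\
\Psi(\sigma,S)=\sum_{i=1}^n\psi_i(\sigma,S),\qquad
\Lambda(\sigma)=\max_i\frac{L_i(\sigma)}{c_i}.\label{eq:Psi}
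\end{gather}
Condition (E1) says that $s_i=\psi_i(\sigma,S)$ for every $i$, and (E2) says that $S\ge\Lambda(\sigma)$.
However many players there are, an equilibrium is thus specified by two numbers $(\sigma,S)$ with $\Psi(\sigma,S)=1$.
Each $\psi_i$ is non-increasing in $S$ and the shares sum to one, so the top share of an equilibrium determines all the other shares.

\section{Existence Of Equilibria}\label{sec:exist}
Theorem~\ref{thm:char} does not say whether its conditions can be met when $R>0$.
The usual fixed point argument needs quasi-concave utilities, which we do not have.
For example, take two players with $V_1=\ln$, $R=3/2$ and $0<c_1x_2<1/96$.
As player 1 adds effort, their utility falls just after their share passes $1/2$, and is rising again when it reaches $3/4$.

\subsection{The most decentralised equilibrium}
Our benchmark is the selfish game, with the same costs and reward but with every $V_i=0$.
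It has a unique equilibrium, with shares $s_i^0=\max\{0,1-c_iS^0/R\}$, where $S^0>0$ is the unique number for which these sum to one~\cite[Theorem~1]{AW}.
Let $\sigma^0=\max_is_i^0$.
The next theorem is proved in Appendix~\ref{proof:exist}.

\begin{theorem}\label{thm:exist}
Let $R>0$, and suppose that one of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=*]
\item For every player, $FV_i'(F)$ is non-decreasing in $F$.
\item For every player, $F^2V_i'(F)$ is non-increasing in $F$.
\end{enumerate}
Then the game has an equilibrium.
The greatest NTE of any equilibrium is $1/\sigma^*$, where
\begin{equation}\label{eq:star}
\sigma^*=\min\bigl\{\sigma\in[1/n,1):\ \Psi(\sigma,\Lambda(\sigma))\ge1\bigr\}.
\end{equation}
Moreover, $\sigma^*\le\sigma^0$.
\end{theorem}

Logarithmic players and selfish miners both satisfy (A).
Hence the game of~\cite{AH} has an equilibrium for all rewards, valuations and costs, and this remains true if selfish miners join it.

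The proof starts from the smallest top share at which all takeovers can be deterred.
The obstacle is that the resulting profile may have a leader who prefers to retreat.
We show that takeovers could then be deterred at a still smaller top share, which is a contradiction.

\subsection{When equilibria fail to exist}
Concavity alone does not guarantee existence.
Consider the power reliability functions
\begin{equation}
P_\gamma(F)=\frac{F^\gamma-1}{\gamma}\quad(\gamma\le1,\ \gamma\ne0),\qquad P_0(F)=\ln F.
\end{equation}
For this family, Theorem~\ref{thm:exist} is best possible, as we show in Appendix~\ref{proof:power}.

\begin{theorem}\label{thm:power}
Fix $\gamma\le1$.
The game with $V_i=v_iP_\gamma$ has an equilibrium for all $n\ge2$ and all positive rewards, valuations and costs if and only if $\gamma\ge0$ or $\gamma\le-1$.
\end{theorem}

The logarithm therefore lies on the boundary, and existence can fail for negative exponents arbitrarily close to zero.
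In our example, a player with a very low cost wants to take over from a group of nearly selfish miners.
A takeover draws in many small players who value reliability, and their effort drives the miners out.
The low-cost player then prefers to match the small players.
Once the system is that decentralised, however, the small players no longer contribute enough to keep the miners out.

\section{The Impact Of The Size Of The Reward}\label{sec:log}
In this section $V_i=v_i\ln$ with $v_i>0$, and $R>0$.

\subsection{Small rewards}
Let $a_i(S)=\max\{0,1+(v_i-c_iS)/R\}$, and let $a_{(2)}(S)$ be the second largest of these $n$ numbers, counted with multiplicity.
Define $\bar S$, and $S_M$ for each $M>0$, as the unique positive solutions of
\begin{equation}\label{eq:SM}
\sum_{i=1}^n\min\{a_{(2)}(\bar S),a_i(\bar S)\}=1,\qquad
\sum_{i=1}^n\min\Bigl\{\frac{M}{S_M},a_i(S_M)\Bigr\}=1.
\end{equation}
Appendix~\ref{proof:small} shows that these are well defined and proves the following.

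\begin{theorem}\label{thm:small}
In the logarithmic game with $0<R\le(\ln4)\min_iv_i$, the equilibria are exactly the profiles
\begin{equation}\label{eq:arc}
x_i=\min\{M,\ S_M\,a_i(S_M)\},\qquad 0<M\le\bar S\,a_{(2)}(\bar S).
\end{equation}
None of them has a leader.
Their total effort is non-decreasing in $M$ and their NTE is non-increasing in $M$.

Conversely, if $R>(\ln4)v_i$ for some player $i$, then for every $\delta>0$ there are costs for which some equilibrium gives player $i$ a share greater than $1-\delta$.
\end{theorem}

\paragraph*{Two-player case}
For $n=2$, Equation~\ref{eq:arc} becomes $0<x_1=x_2\le\min_i(2v_i+R)/(4c_i)$.
The equal contributions found in~\cite[Theorem~3]{AH} for $R<\min_iv_i$ therefore persist up to $R=(\ln4)\min_iv_i$.

\paragraph*{Multiplayer case}
The restriction to two levels of effort does not survive any positive reward.
Take $R$ as in the first part of Theorem~\ref{thm:small}, and any vector of shares whose two largest entries are equal.
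It is an equilibrium, with $S=1$, for the costs $c_i=v_i+R(1-s_i)$.
Contributors can thus use as many as $n-1$ different levels.

\subsection{Large rewards}
Beyond this range a leader may emerge, but decentralised equilibria need not disappear.
We prove the following in Appendix~\ref{proof:large}.

\begin{theorem}\label{thm:large}
Consider the logarithmic game with $R>0$.
\begin{enumerate}
\item An equilibrium with $F=n$ exists for every choice of costs if and only if
\[
R\le\frac{n\ln n}{n-1}\min_iv_i.
\]
\item For any costs, at most two equilibria have a leader, and if there are two then they have the same leader.
There is a game with two such equilibria.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}
\subsection{What decentralisation conscious players can achieve}
Theorems~\ref{thm:small} and~\ref{thm:large} give two thresholds to a designer who faces logarithmic players with unknown costs.
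Up to $(\ln4)\min_iv_i$, no equilibrium gives any player a majority.
Up to roughly $(\ln n)\min_iv_i$, perfect decentralisation remains an equilibrium.
Only the second threshold grows with $n$.
A larger population therefore makes a decentralised outcome easier to sustain, but in the worst case over costs it does nothing to exclude a centralised one.

\subsection{Modelling constraints}
We keep the linear costs and complete information of~\cite{AH}, and we study neither mixed equilibria nor how an equilibrium is reached.
The comparison with selfish miners in Theorem~\ref{thm:exist} concerns the most decentralised equilibrium only.
Conditions (A) and (B) are sharp among power functions, but we do not claim that they are necessary for other reliability functions.

\subsection{Related Work}
The closest work is that of Azouvi and Hicks~\cite{AH}.
The NTE, the game and its version with a reward are theirs, as is the idea of analysing a player's utility separately below and above the largest contribution of the others.

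The selfish game is Tullock's contest~\cite{Tullock}, solved for unequal players by Hillman and Riley~\cite{HR} and, in the setting of mining, by Arnosti and Weinberg~\cite{AW}.
Writing each share as a function of the total effort is a standard technique for contests, developed by Cornes and Hartley~\cite{CH} among others.
Equation~\ref{eq:psi} adapts it by adding the top share as a second variable.
In our game such functions only produce candidates, and the work in Theorem~\ref{thm:exist} lies in finding one that also withstands large deviations.

Morgan~\cite{Morgan} combines a proportional prize with a public good that depends on total contributions, and obtains a unique equilibrium.
Hoffmann and Kolmar~\cite{HK} show that distributional preferences create multiple equilibria in contests between sufficiently similar players.
Levy, Weinberg and Zhou~\cite{LWZ} study a mining contest followed by the pricing of blockspace.
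There too the largest share matters and pure equilibria may fail to exist, but this comes from market power over users rather than from a preference for decentralisation.

\section{Conclusion}
We have characterised the pure equilibria of the NTEG for any number of players and any proportional reward, which answers the question left open in~\cite{AH}.
With logarithmic reliability an equilibrium always exists, and we have determined exactly which power functions share this property.
It remains open to do the same for all concave reliability functions, and to find which equilibrium players reach when they adjust their contributions over time.

\appendix
\section{Proof of Theorem~\ref{thm:char}}\label{proof:char}
A player who deviates from the zero profile to $y>0$ receives $R-c_iy$, which proves the first claim.
If $\sigma=1$, the only contributor gains by halving their contribution.
We may therefore assume that $\sigma<1$.

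Fix a player $i$, and let $T=\sum_{j\ne i}x_j>0$ and $m=\max_{j\ne i}x_j>0$.
The function
\[
g_i(y)=V_i\Bigl(\frac{y+T}{m}\Bigr)-c_iy+R\frac{y}{y+T}
\]
is concave on $[0,\infty)$.
The utility of contributing $y$ equals $g_i(y)$ when $y\le m$.
It is at most $g_i(y)$ when $y\ge m$, because $V_i$ is non-decreasing.
If $i$ is not a leader, then $m=\sigma S$ and
\begin{equation}\label{eq:gprime}
Sg_i'(x_i)=e_i(\sigma)+R(1-s_i)-c_iS.
\end{equation}

A contribution $y\ge m$ corresponds to a share $t=y/(y+T)\in[m/(m+T),1)$, and gives utility
\begin{equation}\label{eq:w}
w_i(t)=V_i(1/t)+Rt-c_iT\frac{t}{1-t}.
\end{equation}
Since $\frac{t}{1-t}-\frac{r}{1-r}=\frac{t-r}{(1-t)(1-r)}$, we have for all $r,t\in(0,1)$
\begin{equation}\label{eq:gain}
w_i(t)-w_i(r)=\frac{t-r}{1-t}\Bigl(D_i(r,t)-\frac{c_iT}{1-r}\Bigr).
\end{equation}
For a top player and $r=\sigma$, the last fraction equals $c_iS$.

We show in each of three cases that $x_i$ is a best response exactly when the conditions of the theorem that concern $i$ hold.
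\begin{enumerate}
\item \emph{Player $i$ is below the top}, so $x_i<m$.
A best response must have $g_i'(x_i)\le0$, with equality if $x_i>0$.
By Equation~\ref{eq:gprime} this is (E1).
Conversely, (E1) makes $x_i$ a global maximiser of $g_i$, and hence of the utility.
It also gives $c_iS\ge R(1-\sigma)$, which implies (E2) by Inequality~\ref{eq:Lbound}.

\item \emph{Player $i$ is one of several top players}, so $x_i=m$.
No decrease is profitable if and only if $g_i'(x_i)\ge0$, which is (E1).
By Equation~\ref{eq:gain}, no increase is profitable if and only if $D_i(\sigma,t)\le c_iS$ for all $t\in(\sigma,1)$.
By continuity this is (E2).

\item \emph{Player $i$ is the leader}, so $x_i>m$ and $m/(m+T)=\tau<\sigma$.
By Equation~\ref{eq:gain} and continuity, $\sigma$ maximises $w_i$ on $[\tau,1)$ if and only if (E2) and (E3) hold for $i$.
These conditions are therefore necessary.
If they hold, then
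\begin{equation}\label{eq:foc}
c_iS=D_i(\sigma,\sigma)\le R(1-\sigma),
\end{equation}
which implies (E1) for $i$.
It also gives $c_i\le RT/S^2\le RT/(m+T)^2$, so $g_i'(m)\ge0$.
No contribution below $m$ is then better than $m$, and $x_i$ is a best response.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:exist}}\label{proof:exist}
Let $\Sigma$ be the set in Equation~\ref{eq:star}.
The functions $\Psi$ and $\Lambda$ are continuous, and $\Psi$ is non-increasing in its second argument.

We have $\sigma^0=1-S^0\min_ic_i/R\in[1/n,1)$, so Inequality~\ref{eq:Lbound} gives $\Lambda(\sigma^0)\le S^0$.
Since $e_i\ge0$, we also have $\psi_i(\sigma^0,S^0)\ge s_i^0$.
Hence $\sigma^0\in\Sigma$.
By continuity the minimum $\sigma^*$ exists, and $\sigma^*\le\sigma^0$.

Every equilibrium has $\Psi(\sigma,S)=1$ and $S\ge\Lambda(\sigma)$, so its top share lies in $\Sigma$.
It remains to construct an equilibrium with top share $\sigma^*$.
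From now on we write $\sigma=\sigma^*$.

\paragraph*{The candidate}
We have $\Psi(\sigma,\Lambda(\sigma))=1$.
If $\sigma=1/n$, this follows from $\Psi\le n\sigma$, and otherwise it follows from minimality and continuity.

If $\Lambda(\sigma)=0$, then $1=\Psi(\sigma,0)=n\sigma$.
Sufficiently small, equal and positive contributions then satisfy (E1) and (E2) and have no leader, so we are done.

Otherwise, let $S=\Lambda(\sigma)>0$, $s_i=\psi_i(\sigma,S)$ and $x_i=Ss_i$.
Choose a player $\ell$ who attains the maximum defining $\Lambda(\sigma)$, so that
\begin{equation}\label{eq:ell}
c_\ell S=L_\ell(\sigma)\le R(1-\sigma).
\end{equation}
This gives $s_\ell=\sigma$.
Thus $x$ has total effort $S$ and top share $\sigma$, and satisfies (E1) and (E2).
If there is another top player, $x$ is an equilibrium.
We now assume that $\ell$ is the leader and prove (E3).
Note that $0<\sigma'<\tau<\sigma$.

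\paragraph*{Condition (B)}
Here $e_\ell(r)/r$ is non-decreasing in $r$, so its mean $q_\ell(\sigma,t)$ is non-decreasing in $t$.
By Equation~\ref{eq:ell}, there is $t_1\ge\sigma$ with $(1-t_1)(R-q_\ell(\sigma,t_1))=c_\ell S$.
Both factors are positive, and neither decreases when $t_1$ is replaced by $t\le\sigma$.
This proves (E3).

\paragraph*{Condition (A)}
Here every $e_i$ is non-increasing.
Suppose that (E3) fails, and let $T=(1-\sigma)S$.
The function $w_\ell$ of Equation~\ref{eq:w} is continuous and tends to $-\infty$ as $t\to1$, so it has a maximiser $r$ on $[\tau,1)$.
By Equation~\ref{eq:gain}, (E2) and the failure of (E3), we have $\tau\le r<\sigma$.

Let $\hat S=T/(1-r)<S$, the total effort after the leader retreats to share $r$.
The optimality of $r$ and Equation~\ref{eq:gain} give
\begin{equation}\label{eq:retreat}
L_\ell(r)\le c_\ell\hat S.
\end{equation}
We will show that $\Psi(r,\Lambda(r))\ge1$.
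This forces $r\ge1/n$, so $r\in\Sigma$, contradicting the minimality of $\sigma$.

Let $K$ be the set of contributors other than $\ell$.
By (E1) and Equation~\ref{eq:ell}, respectively,
\begin{align}
c_kS&=e_k(\sigma)+R(1-s_k)&&\text{for }k\in K,\label{eq:follow}\\
\psi_\ell(r,Z)&=r&&\text{for }0\le Z\le S.\label{eq:capped}
\end{align}

\emph{Case 1: $\Lambda(r)\le\hat S$.}
Let $k\in K$.
Since $r\ge\tau$, we have
\[
r\hat S\ge\frac{\tau T}{1-\tau}=\sigma'S\ge x_k,
\]
and so $\hat S=T+r\hat S\ge2x_k$.
The function $Z\mapsto(Z-x_k)/Z^2$ is decreasing for $Z\ge2x_k$.
Using this, Equation~\ref{eq:follow} and $e_k(r)\ge e_k(\sigma)\ge0$, we obtain
\[
c_k=\frac{e_k(\sigma)}{S}+R\frac{S-x_k}{S^2}
\le\frac{e_k(r)}{\hat S}+R\frac{\hat S-x_k}{\hat S^2}.
\]
Equivalently, $1+(e_k(r)-c_k\hat S)/R\ge x_k/\hat S$.
As $x_k/\hat S\le r$, it follows that $\psi_k(r,\hat S)\ge x_k/\hat S$.
Summing and using Equation~\ref{eq:capped} gives
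\[
\Psi(r,\Lambda(r))\ge\Psi(r,\hat S)\ge r+T/\hat S=1.
\]

\emph{Case 2: $\Lambda(r)>\hat S$.}
Write $Z=\Lambda(r)$.
By Inequality~\ref{eq:retreat}, the maximum defining $Z$ is attained by some $j\ne\ell$.
For this player $c_jZ=L_j(r)\le R(1-r)$, while (E1) gives $c_jS\ge R(1-\sigma')$.
Since $r>\sigma'$,
\[
\rho:=\frac ZS\le\frac{1-r}{1-\sigma'}<1.
\]
For $k\in K$, Equation~\ref{eq:follow} now yields
\begin{align*}
1+\frac{e_k(r)-c_kZ}{R}
&=1-\rho(1-s_k)+\frac{e_k(r)-\rho e_k(\sigma)}{R}\\
&\ge1-\frac{(1-r)(1-s_k)}{1-\sigma'}\ \ge\ \frac{rs_k}{\sigma'}.
\end{align*}
In the last inequality, both sides are affine in $s_k\in[0,\sigma']$.
They agree at $s_k=\sigma'$, and at $s_k=0$ the left side is positive and the right side is zero.

As $rs_k/\sigma'\le r$, we get $\psi_k(r,Z)\ge rs_k/\sigma'$.
Equation~\ref{eq:capped} applies because $Z<S$, so
\[
\Psi(r,\Lambda(r))\ge r+\frac{r(1-\sigma)}{\sigma'}=\frac r\tau\ge1.
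\]

Both cases give the contradiction.
Hence (E3) holds and $x$ is an equilibrium.\qed

\section{Proof of Theorem~\ref{thm:power}}\label{proof:power}
We have $FP_\gamma'(F)=F^\gamma$ and $F^2P_\gamma'(F)=F^{\gamma+1}$.
Theorem~\ref{thm:exist} therefore gives an equilibrium if $\gamma\ge0$ or $\gamma\le-1$.

Now let $\gamma=-\alpha$ with $0<\alpha<1$, and let $R=1$.
A player with valuation $v_i$ has $V_i(1/t)=v_i(1-t^\alpha)/\alpha$ and $e_i(t)=v_it^\alpha$.

\paragraph*{Parameters}
We make the following choices in order.
\begin{enumerate}
\item Take an integer $k\ge2$ with $k^{-\alpha}<1-1/k$.
Since $k^{-\alpha}>1/k$, we can take $\theta$ with
\[
1<\theta<\frac{1-1/k}{1-k^{-\alpha}}.
\]
\item Take $\delta\in(0,1/2)$ so small that $k^{-\alpha}<(1-\delta)(1-1/k)$ and $\theta(1-2\delta)>1$.
\item Take a positive integer $N$ with $(N+1)^{-\alpha}\le\delta$, and let $n=k+N$.
\item Take $W>0$ so large that $(1+Wk^{-\alpha})/(1-1/k)<(1-\delta)(1+W)$, and take $C$ strictly between these two numbers.
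Then take $\eta>0$ so small that
\begin{equation}\label{eq:params}
1+Wk^{-\alpha}<C(1-1/k)(1-\eta n),\qquad C(1+\eta)<(1-\delta)(1+W).
\end{equation}
\end{enumerate}
The game has $k-1$ \emph{miners} with valuation $\eta$ and cost $1$, and $N$ \emph{guardians} with valuation $W$ and cost $C$.
The remaining player, player 1, has valuation $\alpha\theta$ and a cost $\varepsilon$ that we choose next.

By concavity, $(1-\sigma^\alpha)/(1-\sigma)$ is decreasing in $\sigma$.
For $\sigma\in[1/k,1-\delta]$, the choice of $\theta$ therefore gives $q_1(\sigma,1)=\theta(1-\sigma^\alpha)/(1-\sigma)<1$.
Thus $D_1(\sigma,t)>0$ for $t$ just below $1$, and $L_1(\sigma)>0$.
The function $L_1$ is continuous and does not depend on $\varepsilon$.
Writing $B=(1+W)/C$, we can take $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
\varepsilon B<\min\Bigl\{\frac12,\ \min_{1/k\le\sigma\le1-\delta}L_1(\sigma)\Bigr\}.
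\end{equation}

\paragraph*{There is no equilibrium}
Suppose that $x$ is an equilibrium.
By (E1), a miner can contribute only if $S\le1+\eta$, and a guardian only if $CS\le1+W\sigma^\alpha$.
Since $\sigma<1$, at least one of them contributes.
As $1+\eta<B$ by Inequalities~\ref{eq:params}, this gives $S\le B$.
We exclude each possible value of $\sigma$.
\begin{enumerate}
\item Suppose that $\sigma<1/k$.
Condition (E2) for a miner, together with $\sigma^{\alpha-1}\le1/\sigma\le n$, gives
\[
S\ge(1-\sigma)(1-\eta\sigma^{\alpha-1})\ge(1-1/k)(1-\eta n).
\]
By Inequalities~\ref{eq:params}, $CS>1+W\sigma^\alpha$, so no guardian contributes.
There are then at most $k$ contributors, which contradicts $\sigma<1/k$.

\item Suppose that $1/k\le\sigma\le1-\delta$.
By Inequality~\ref{eq:eps}, (E2) fails for player 1.

\item Suppose that $\sigma>1-\delta$.
There is a leader, and every other share is less than $\delta$.
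The leader is player 1, as otherwise (E1) would give $\varepsilon S\ge1-\delta>1/2$.
Condition (E1) for a guardian gives
\[
CS\ge W\sigma^\alpha+1-\delta\ge(1-\delta)(1+W)>C(1+\eta),
\]
so no miner contributes.
By Equation~\ref{eq:psi} the guardians all contribute the same amount, which is positive because $\sigma<1$.

Player 1 receives $\theta(1-\sigma^\alpha)+\sigma-\varepsilon x_1\le\theta\delta+1-\varepsilon x_1$.
Reducing their contribution to that of a guardian makes $F=N+1$ and gives them at least $\theta(1-\delta)-\varepsilon x_1$.
This is strictly better because $\theta(1-2\delta)>1$.\qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:small}}\label{proof:small}
The function $\phi_i(t)=Rt-v_i\ln t$ is convex, and for $t\ne\sigma$
\begin{equation}\label{eq:chord}
D_i(\sigma,t)=(1-t)\frac{\phi_i(t)-\phi_i(\sigma)}{t-\sigma}.
\end{equation}
For $\sigma<1$, we thus have $L_i(\sigma)=0$ exactly when $\phi_i(t)\le\phi_i(\sigma)$ on $[\sigma,1]$.
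By convexity it is enough to check $t=1$, so for every $R>0$
\begin{equation}\label{eq:Lzero}
L_i(\sigma)=0\iff R\le v_i\frac{\ln(1/\sigma)}{1-\sigma}.
\end{equation}
The last fraction is decreasing in $\sigma$ and equals $\ln4$ at $\sigma=1/2$.

\paragraph*{There is no leader}
Let $R\le(\ln4)\min_iv_i$, so that every $L_i$ vanishes on $(0,1/2]$.
Suppose that an equilibrium has a leader $\ell$.
Condition (E3) at $t=\tau$ and Equation~\ref{eq:chord} give $\phi_\ell(\sigma)>\phi_\ell(\tau)$, and hence $L_\ell(\tau)\ge D_\ell(\tau,\sigma)>0$.
But $\sigma'\le1-\sigma$ implies $\tau\le1/2$, a contradiction.

A profile with at least two top players has $\sigma\le1/2$, so it satisfies (E2).
The equilibria are therefore exactly the non-zero profiles that have at least two top players and satisfy (E1).

\paragraph*{Listing the equilibria}
Consider $\sum_i\min\{a_{(2)}(S),a_i(S)\}$ and $\sum_i\min\{M/S,a_i(S)\}$ as functions of $S>0$.
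Each is continuous, non-increasing, strictly decreasing where it is positive, greater than $1$ near zero, and zero for large $S$.
So $\bar S$ and $S_M$ are well defined.

Write $\sigma_M=M/S_M$.
A profile that satisfies (E1) and has largest contribution $M$ must have $S=S_M$ and $x_i=\min\{M,S_Ma_i(S_M)\}$.
These contributions form an equilibrium with largest contribution $M$ if and only if at least two of them equal $M$, that is,
\begin{equation}\label{eq:two}
\sigma_M\le a_{(2)}(S_M).
\end{equation}

The sum that defines $S_M$ is non-decreasing in $M$, so $S_M$ is too.
For $M'>M$, put $Z=M'/\sigma_M>S_M$.
Then $\sum_i\min\{M'/Z,a_i(Z)\}\le1$, so $S_{M'}\le Z$ and $\sigma_{M'}\ge\sigma_M$.
This proves the two monotonicity claims.

At $\bar M=\bar Sa_{(2)}(\bar S)$ we have $S_{\bar M}=\bar S$, and the two sides of Inequality~\ref{eq:two} are equal and positive.
By monotonicity, the inequality holds for $M\le\bar M$.
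If $M>\bar M$, then $\sigma_M>\sigma_{\bar M}$ or $S_M>\bar S$, because $M=\sigma_MS_M$.
In either case the inequality fails, since $a_{(2)}$ is strictly decreasing where it is positive.

\paragraph*{The constant is optimal}
Suppose, after relabelling, that $R>(\ln4)v_1$, and assume without loss of generality that $\delta<1/2$.
Then $\phi_1(1/2)<\phi_1(1)$, so convexity gives $\phi_1(t)<\phi_1(1)$ on $[1/2,1)$.
Hence there is $t_1\in(1-\delta,1)$ at which $\phi_1$ exceeds its maximum on $[1/2,1-\delta]$.

Let $x_2=1$ and $x_j=0$ for $j>2$.
Let $\sigma$ maximise $w_1(t)=\phi_1(t)-c_1t/(1-t)$ on $[1/2,1)$.
For small enough $c_1>0$, comparison with $t_1$ shows that $\sigma>1-\delta$.
By the third case of Appendix~\ref{proof:char}, $x_1=\sigma/(1-\sigma)$ is a best response.
With $S=1/(1-\sigma)$, set $c_2=(v_2+R\sigma)/S$ and $c_j=(v_j+R)/S$ for $j>2$.
The other players then satisfy (E1), so by the first case of Appendix~\ref{proof:char} they are also playing best responses.\qed

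\section{Proof of Theorem~\ref{thm:large}}\label{proof:large}
\paragraph*{Part 1}
We have $F=n$ exactly when all contributions are equal and positive.
By Theorem~\ref{thm:char}, such a profile is an equilibrium if and only if
\[
\max_i\frac{L_i(1/n)}{c_i}\le S\le\min_j\frac{v_j+R(1-1/n)}{c_j}.
\]
If every $L_i(1/n)$ is zero, there is a solution $S>0$ for all costs.
If some $L_i(1/n)$ is positive, there is none when $c_i$ is small enough relative to another player's cost.
The claim follows from Equivalence~\ref{eq:Lzero} with $\sigma=1/n$.

\paragraph*{Part 2}
Suppose that two equilibria $x$ and $\tilde x$ have different leaders $\ell$ and $\tilde\ell$, with $S\le\tilde S$.
For $j\ne\ell$, (E1) gives $s_j=a_j(S)\ge a_j(\tilde S)\ge\tilde s_j$.
It follows that $s_\ell>s_{\tilde\ell}\ge\tilde s_{\tilde\ell}>\tilde s_\ell$.
The two vectors of shares cannot then both sum to one.
So all equilibria with a leader have the same leader $\ell$.

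The function $A(S)=\sum_{j\ne\ell}a_j(S)$ is continuous, convex and strictly decreasing where it is positive.
It exceeds $1$ at zero and vanishes for large $S$.
For $\sigma\in(0,1)$, the equation $A(S)=1-\sigma$ thus has a unique solution $H(\sigma)$.
The function $H$ is convex, because the inverse of a decreasing convex function is convex.

In an equilibrium led by $\ell$, (E1) gives $S=H(\sigma)$, so $\sigma$ determines the profile.
Equation~\ref{eq:foc} becomes
\[
c_\ell H(\sigma)+R\sigma+\frac{v_\ell}{\sigma}=R+v_\ell.
\]
The left side is strictly convex in $\sigma$, so there are at most two solutions.

Finally, take $n=2$, $R=3$, $v_1=c_1=1$, $v_2=11$ and $c_2=24$.
Consider the two profiles led by player 1 with
\[
(\sigma,S)=\Bigl(\frac8{15},\frac{21}{40}\Bigr)\quad\text{and}\quad(\sigma,S)=\Bigl(\frac35,\frac8{15}\Bigr).
\]
Both satisfy $24S=11+3\sigma$, which is (E1) for player 2.
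Both also satisfy $S=(1-\sigma)(3-1/\sigma)$.
Writing $h(t)=(1-t)^2(3-1/t)$, we therefore have $(1-t)^2w_1'(t)=h(t)-h(\sigma)$.
Since
\[
h'(t)=\frac{(1-t)(1-2t)(1+3t)}{t^2}<0\quad\text{for }\tfrac12<t<1,
\]
the share $\sigma$ maximises $w_1$ on $[1/2,1)$.
By the first and third cases of Appendix~\ref{proof:char}, both profiles are equilibria.\qed

\end{document}
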